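# ADAPTIVE, RATE-OPTIMAL CONFIDENCE SETS FOR MEDIAN REGRESSION WITH DISTRIBUTION-FREE COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how close to a fitted model a median regression function can be certified to be when the errors are assumed only to be independent with median zero. The function lies in a known Hölder ball of order $s$ on $[0,1]^d$. We construct a confidence set whose coverage is guaranteed for every sample size, design and collection of error distributions. If the error densities happen to be bounded, and bounded away from zero near the median, its radius adapts to additional smoothness down to a floor of order $\max\{n^{-2s/(4s+d)},n^{-s/(s+d)}\}$. On evenly spread designs no valid set has a lower floor, even when the median is linear and the errors are standard normal. Thus the range of adaptation $[s,2s]$ known from Gaussian models survives if and only if $s\ge d/2$. With a uniform random design, $d/4<s<d/2$, and positive Lipschitz error densities, the second term can be removed, but only by giving up coverage conditional on the design.

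## 1. INTRODUCTION

This paper studies what may be concluded about a median regression function after a model for it has been fitted. We construct an adaptive confidence set whose coverage requires no regularity of the error distributions, and we determine the best rate that such a set can achieve. The model is

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $X_i\in[0,1]^d$ are non-stochastic and the $\varepsilon_i$ are independent with median zero. Each $\varepsilon_i$ may have its own distribution. Write $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$, and let $\rho(f)$ be the distance in this norm from $f$ to the affine functions.

Horowitz and Spokoiny (2002), hereinafter HS, tested linearity of $m$ with a quadratic form in the signs of the residuals. A large value of their statistic is evidence against linearity because the signs of the errors are fair coin tosses. A small value is harder to interpret. It indicates that the observations fall below the fit about half of the time. The reason may be that the fit is close to $m$, or it may be that the errors put little probability between the two. A bound on $\rho(m)$ therefore seems to require known lower bounds on the error densities. Under heteroskedasticity of unknown form there is only one observation from each density, so such bounds cannot be verified individually.

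We show that they are not needed. Call a random set of functions $\mathcal C$ *valid* for a class $\mathcal F$ if

$$P(m\in\mathcal C)\ge1-\alpha\quad\text{for all } m\in\mathcal F\text{ and all independent errors with median zero.} \tag{1.2}$$

Measure its size by $\operatorname{rad}(\mathcal C)=\sup_{f\in\mathcal C}\|f-m\|_n$. The leading case is $\mathcal F=S(s)$, a Hölder ball of order $s$. We want the radius to be small when $m$ is linear or is smoother than $\mathcal F$ requires.

For mean regression and density estimation this problem has a well-developed theory. See Li (1989), Hoffmann and Lepski (2002), Juditsky and Lambert-Lacroix (2003), Baraud (2004), Cai and Low (2006), Robins and van der Vaart (2006), and Bull and Nickl (2013). Its central finding, for $s>d/4$, is that a set with coverage over functions of smoothness $s$ can have radius of order $n^{-t/(2t+d)}+n^{-2s/(4s+d)}$ over functions of smoothness $t\ge s$, and no smaller. Adaptation is therefore possible for $s\le t\le2s$. The regression results rest on a noise model or on bounds for its moments.

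Under (1.2), the role of $n^{-2s/(4s+d)}$ is taken by

$$r_n=\max\{n^{-2s/(4s+d)},\;n^{-s/(s+d)}\}. \tag{1.3}$$

We obtain three results.

1. There is a set that is valid for $S(s)$ and has radius of order $r_n+\min\{\rho(m),n^{-t/(2t+d)}\}$, simultaneously for $s\le t\le 2s$, whenever the errors are regular near their medians. This holds for every $s>0$ and every design, without logarithmic factors. It follows from a finite-sample bound for arbitrary bounded classes $\mathcal F$.

2. On evenly spread designs, every valid set has radius at least of order $r_n$, even if $m$ is linear and the errors are standard normal. When $s<d/2$, the range of adaptation therefore shrinks from $[s,2s]$ to $[s,sd/(d-s)]$.

3. Suppose that the design is sampled from the uniform distribution, $s>d/4$, and the true error densities are positive and Lipschitz. If coverage is required only on average over the design, the floor is again $n^{-2s/(4s+d)}$. For $d/4<s<d/2$, conditioning on the design thus costs a power of $n$.

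Confidence sets based on signs have been given by Dümbgen and Johns (2004) for monotone curves, and by Chernozhukov, Hansen and Jansson (2009) and Coudin and Dufour (2009) for parametric models. Barber (2020), Medarametla and Candès (2021), and Lee and Barber (2021) describe the limits of distribution-free inference when no smoothness is assumed. We know of no earlier determination of the adaptive radius under (1.2).

The exponent $s/(s+d)$ is familiar from boundary estimation (Korostelev and Tsybakov 1993). It also occurs, with logarithmic factors, in a lower bound of Ai, Chen and Wu (2026) for rejecting a nonparametric null hypothesis in instrumental quantile regression. Their problem differs from ours, and their separation is measured in conditional moments. Our third result is in the spirit of Robins and Ritov (1997).

Like Robins and van der Vaart (2006), we split the sample and assess a pilot estimator with a quadratic statistic. The new element is an exact comparison of the HS statistic with a second quadratic form, which counts the observations lying between the pilot and a candidate function. These counts take the place of the unknown densities.

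Section 2 describes the confidence set. Section 3 states the theorems, and Section 4 illustrates them. Section 5 concludes. The proofs are in Section 6.

## 2. THE CONFIDENCE SET

Section 2.1 explains the statistic, Section 2.2 gives its critical value, and Section 2.3 specifies its weights. We identify a function with the vector of its values at the design points. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.

### 2.1 The Statistic

Draw independent Bernoulli(1/2) variables $b_1,\dots,b_n$. Let $\hat m$ be any estimator, possibly randomized, computed from the observations with $b_i=0$. Define

$$\hat\xi_i=b_i\,[1\{Y_i\le\hat m(X_i)\}-1/2].$$

A *sign vector* for a function $f$ is a vector $\xi(f)$ whose $i$th component is $b_i/2$ if $Y_i<f(X_i)$, is $-b_i/2$ if $Y_i>f(X_i)$, and takes either value in case of equality. Put $D(f)=\hat\xi-\xi(f)$. Then $D_i(f)\in\{-1,0,1\}$, and it is non-zero only if $Y_i$ lies between $\hat m(X_i)$ and $f(X_i)$.

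Let $A=(a_{ij})$ be a symmetric, non-stochastic matrix, and let $A^\circ$ be $A$ with its diagonal set to zero. Define

$$U(z)=z'A^\circ z,\qquad V^2=\frac18\sum_{i\ne j}a_{ij}^2 .$$

Apart from the choice of weights and the sample split, $U(\hat\xi)/V$ is the statistic of HS at one bandwidth.

Condition on the split and on $\hat m$. If ties are broken suitably, $E\xi(m)=0$. Hence $\hat\xi$ and $D(m)$ have the same mean. Each has independent components, so

$$E\,U[D(m)]=E\,U(\hat\xi). \tag{2.1}$$

This identity holds whatever the pilot and the error distributions may be. It lets us exclude a candidate $f$ when more observations lie between $f$ and $\hat m$ than the residual signs can account for.

### 2.2 Obtaining the Critical Value

Let $\mathcal C$ consist of those $f\in\mathcal F$ for which some sign vector satisfies

$$U[D(f)]\le U(\hat\xi)+\frac6\alpha\,\big[V+\|A^\circ D(f)\|\big]. \tag{2.2}$$

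Every term in (2.2) is observable. The constant comes from Chebyshev's inequality and is conservative.

### 2.3 The Weights

Put $\delta_j=2^{-j}$. Let $\mathcal L_1\subset\mathcal L_2\subset\cdots$ be subspaces of $\mathbb R^n$, of dimensions $k_j$, that approximate $\mathcal F$ to within $\delta_j$ in the maximum norm. Let the columns of $\Phi_j$ be a basis of $\mathcal L_j$, and denote its rows by $\phi_{ji}'$.

By the theorem of Kiefer and Wolfowitz (1960), there are probability weights $\pi_{ji}$ such that $G_j=\sum_i\pi_{ji}\phi_{ji}\phi_{ji}'$ is non-singular and $\phi_{ji}'G_j^{-1}\phi_{ji}\le k_j$ for all $i$. Put $\Psi_j=k_j^{-1/2}\Phi_jG_j^{-1/2}$, omitting any level with $k_j=0$. For an integer $J\ge1$, define

$$K=\sum_{j=1}^J\delta_j\Psi_j\Psi_j',\qquad A=K(I+K)^{-1}. \tag{2.3}$$

Thus $A$ is a ridge smoother that combines several scales. The factors $\delta_j$ keep its diagonal small at most points, even on an irregular design.

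## 3. THE MAIN RESULTS

Section 3.1 lists the assumptions. Sections 3.2 and 3.3 treat the coverage and size of $\mathcal C$. Section 3.4 gives the lower bound, and Section 3.5 treats random designs. Throughout, $\alpha,\eta\in(0,1)$ are fixed.

### 3.1 Assumptions

**Assumption 1 (Observations):** The $\varepsilon_i$ are independent, and $P(\varepsilon_i<0)\le1/2\le P(\varepsilon_i\le0)$.

**Assumption 2 (Class):** $m\in\mathcal F$. Every $f\in\mathcal F$ satisfies $\|f\|_\infty\le1$ and $\min_{v\in\mathcal L_j}\|f-v\|_\infty\le\delta_j$ for all $j$.

**Assumption 3 (Regular errors):** There is a constant $C_F$ such that, for all $i$, $P(|\varepsilon_i|\le u)\le C_Fu$ for $u>0$, and

$$\min\{P(0<\varepsilon_i<u),\,P(-u<\varepsilon_i<0)\}\ge u/C_F\quad\text{for }0<u\le2.$$

**Assumption 4 (Design):** There is a constant $C_X$ such that every dyadic cube of side $h$ with $nh^d\ge\log^2n$ contains between $nh^d/C_X$ and $C_Xnh^d$ design points.

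Assumption 3 is used only to bound the radius, and $C_F$ need not be known. It holds if the errors have densities that are uniformly bounded, and uniformly bounded away from zero near the origin. It requires neither moments nor continuous densities. Assumption 4 is the analogue of the design condition of HS and is used for lower bounds.

For $s>0$, put $q=\lceil s\rceil-1$. Let $\|f\|_{H,s}$ be the maximum of the supremum norms of the partial derivatives of order at most $q$ and the Hölder constants, with exponent $s-q$, of those of order $q$. Define $S(s)=\{f:\|f\|_{H,s}\le1\}$. Any other known radius is reduced to 1 by rescaling $Y$.

On a cube of side $h$, each $f\in S(s)$ is within $Ch^s$ of a polynomial of degree $q$. Therefore $S(s)$ satisfies Assumption 2 with spaces of piecewise polynomials on dyadic cubes and

$$k_j\le C\,2^{jd/s}. \tag{3.1}$$

### 3.2 Coverage

**Theorem 1:** *Let Assumption 1 hold and $m\in\mathcal F$. For every $n$, every design and every pilot, $P(m\in\mathcal C)\ge1-\alpha$.*

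The errors may have atoms, and their medians need not be unique.

### 3.3 The Size of the Confidence Set

**Theorem 2:** *Let Assumptions 1–3 hold. There is a constant $C$, depending only on $\alpha$, $\eta$ and $C_F$, such that for all $n$ and $J$, every design and every pilot,*

$$\operatorname{rad}(\mathcal C)^2\le C\Big\{\frac1n\sum_{i=1}^nb_i[\hat m(X_i)-m(X_i)]^2+\delta_J^2+\frac{1+\sqrt{k_J}}{n}+\frac1n\sum_{j=1}^J\delta_jk_j\Big\}$$

*with probability at least $1-\eta$.*

The first three terms are those of the Gaussian theory. The last is the price of (1.2). For Hölder classes we obtain the following result.

**Theorem 3:** *Let $\mathcal F=S(s)$, $s>0$ and $n\ge3$. Let $J$ be the smallest integer with $\delta_J\le r_n$, and use the pilot of Section 6.4. Let Assumptions 1 and 3 hold, and let $m\in S(s)\cap S(t)$ for some $t\in[s,2s]$. Then, for every design,*

$$\operatorname{rad}(\mathcal C)\le C\big[r_n+\min\{\rho(m),\,n^{-t/(2t+d)}\}\big]$$

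*with probability at least $1-\eta$. The constant depends only on $\alpha,\eta,C_F,s,d$. The procedure does not depend on $t$, $\eta$ or $C_F$.*

In particular, $\hat\rho=\sup_{f\in\mathcal C}\rho(f)$ is a distribution-free upper confidence bound for the distance from linearity. With regular errors, $\hat\rho\le C[\rho(m)+r_n]$ with probability at least $1-\eta$.

### 3.4 Optimality

The next theorem requires coverage only at well-behaved error distributions, for which the median is unique.

**Theorem 4:** *Let Assumption 4 hold. Let $\mathcal C'$ be any, possibly randomized, set such that $P(m\in\mathcal C')\ge1-\alpha$ whenever $m\in S(s)$ and the errors are independent with median zero and positive, bounded, Lipschitz densities. No uniform bounds on these densities are given. Suppose that the data are generated by a function $m_0$ with $\|m_0\|_{H,s}\le1/2$ and by $N(0,1)$ errors. There is a constant $c>0$, depending only on $\eta,s,d,C_X$, such that for all large $n$,*

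$$P\big[\mathcal C'\text{ contains an } f \text{ with }\rho(f-m_0)\ge c\,r_n\big]\ge1-\alpha-\eta .$$

Since $\|f-m_0\|_n\ge\rho(f-m_0)$, this bounds the radius from below at each such $m_0$. Taking $m_0$ affine shows that no distribution-free upper confidence bound for $\rho(m)$ improves on the rate of $\hat\rho$.

The term $n^{-t/(2t+d)}$ in Theorem 3 is the minimax rate of estimation (Tsybakov 2009, Chapter 2). By Theorems 3 and 4, under Assumption 4 a valid set can attain this rate on $S(s)\cap S(t)$, $t\ge s$, if and only if $t\le t^*$, where

$$t^*=2s\quad\text{if } s\ge d/2,\qquad t^*=\frac{sd}{d-s}<2s\quad\text{if } s<d/2. \tag{3.2}$$

### 3.5 Random Designs

Now let $(X_i,Y_i)$ be independent and identically distributed, with $X_i$ uniform on $[0,1]^d$. Assumption 4 then holds with probability approaching 1, so Theorem 4 applies to any set that is valid conditionally on the design. Let $\|\cdot\|_2$ be the norm of $L_2[0,1]^d$. The functions constructed in the proof of Theorem 4 also satisfy $\|f-m_0\|_2\ge cr_n$.

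Call a set *unconditionally valid* if it contains $m$ with probability at least $1-\alpha$ under every law of $(X,Y)$ with uniform $X$ and a conditional median $m\in S(s)$.

**Theorem 5:** *(i) Let $s>d/4$, and let $\hat m\in S(s)$ be fixed or independent of the sample. There is an unconditionally valid set $\mathcal C^*$ with the following property. Suppose that on $[-3,3]$ the conditional error densities lie between $1/C_F$ and $C_F$ and have Lipschitz constant at most $C_F$. Then for all large $n$, with probability at least $1-\eta$,*

$$\sup_{f\in\mathcal C^*}\|f-m\|_2\le C\big[\|\hat m-m\|_2+n^{-2s/(4s+d)}\big].$$

*(ii) Let $s>d/4$, $m=0$ and the errors be $N(0,1)$. For all large $n$, every unconditionally valid set contains an $f$ with $\|f\|_2\ge cn^{-2s/(4s+d)}$ with probability at least $1-\alpha-\eta$.*

*(iii) Let $s>0$. For every unconditionally valid set and all large $n$, there is a law with $m=0$ and conditional error densities between $1/12$ and $1/4$ on $[-3,3]$ under which, with probability at least $1-\alpha-\eta$, the set contains an $f$ with*

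$$\|f\|_2\ge n^{-s/(s+d)}\exp(-C\sqrt{\log n}).$$

Thus averaging over the design and smoothness of the true densities together remove the exponent $s/(s+d)$. By part (iii) and Theorem 4, neither does so alone.

## 4. AN EXAMPLE

This section illustrates the second term in (1.3). Let $d=3$ and $s=1$, so that $m$ is known only to be Lipschitz. Suppose that in fact $m=0$ and the errors are standard normal. Divide the unit cube into cells of side $n^{-1/4}$. Each cell contains about $n^{1/4}$ observations and can carry a bump of height $cn^{-1/4}$.

A normal error can be generated by drawing one negative and one positive half-normal value and then choosing between them with a coin. In most cells, all the positive values exceed the height of the bump. Conditionally on these draws, the function with a bump in each such cell is a median regression function, and the errors are independent. A valid set must cover this function with probability $1-\alpha$, although the data are exactly standard normal.

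The resulting floor is $n^{-1/4}$, compared with $n^{-2/7}$ in the Gaussian theory. Adaptation stops at $t=3/2$ instead of $t=2$. The construction uses the locations of the design points, which is why it does not apply to unconditional coverage.

## 5. CONCLUSIONS

The sign statistic that HS used to reject a linear median model can also certify the accuracy of any fitted model. Given a class that contains the median function, the certificate requires only independent errors. Over Hölder balls, with regular errors, it attains the Gaussian rates when $s\ge d/2$. When $s<d/2$, it attains a slower rate that no distribution-free method can improve on evenly spread designs.

Our results concern coverage and rates. We have not optimized the constants or examined numerical performance. Membership of a given $f\in\mathcal F$ in $\mathcal C$ is easy to check in the absence of ties, but we do not claim an efficient algorithm for the pilot or for $\hat\rho$.

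## 6. MATHEMATICAL APPENDIX

The positive constants $c$ and $C$ may change from line to line. Put

$$M=\sum_{j\le J}\delta_jk_j,\qquad B=1+n\delta_J^2+\sqrt{k_J}+M.$$

If $N$ is a sum of independent Bernoulli variables, then $Ee^{-N}\le e^{-EN/2}$ and $Ee^{N}\le e^{2EN}$. Hence

$$P(N\le EN/2-y)\le e^{-y},\qquad P(N\ge2EN+y)\le e^{-y}. \tag{6.1}$$

### 6.1 Properties of the Class and the Weights

For $f\in\mathcal F$, choose $f_j\in\mathcal L_j$ with $\|f-f_j\|_\infty\le\delta_j$, and put $f_0=0$. Then

$$f_j=\sum_{l\le j}v_l,\qquad v_l=f_l-f_{l-1}\in\mathcal L_l,\qquad\|v_l\|_\infty\le3\delta_l. \tag{6.2}$$

**Lemma 1:** *There are finite sets $\mathcal N_j\subset\mathbb R^n$ that approximate every $f\in\mathcal F$ to within $3\delta_j$ in the maximum norm and satisfy*

$$H_j:=\log|\mathcal N_j|\le C\sum_{l\le j}(j-l+1)k_l.$$

*Consequently, $\sum_{j\le J}\delta_jH_j\le CM$.*

**Proof:** A ball of radius $R$ in a $k$-dimensional normed space has a $u$-net with at most $(1+2R/u)^k$ points. Approximate $v_l$ in (6.2) to within $\delta_j2^{l-j}$. This takes at most $(1+6\cdot4^{j-l})^{k_l}$ points, and the errors sum to at most $2\delta_j$. The last claim follows by interchanging the sums. Q.E.D.

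**Lemma 2:** *(i) $0\le A\le I$, the operator norm of $A^\circ$ is at most 1, and $V\le\sqrt{k_J}$.*

*(ii) There are non-stochastic $\lambda_i\in\{\delta_1,\dots,\delta_J\}$ with $a_{ii}\le2\lambda_i$ and $\|\lambda\|^2\le4B$.*

*(iii) If $g$ is the difference of two members of $\mathcal F$, then for every $z\in\mathbb R^n$,*

$$z'g\le(z'Az)^{1/2}(\|g\|+C\sqrt B)+2\sum_i\lambda_i|z_i| .$$

**Proof:** (i) Both $A$ and its diagonal part lie between $0$ and $I$, and $A$ has rank at most $k_J$.

(ii) The rows of each $\Psi_l$ have norm at most 1. Hence $K_{>j}=\sum_{j<l\le J}\delta_l\Psi_l\Psi_l'$ has diagonal entries at most $\delta_j$. The same is true of $A_{>j}=K_{>j}(I+K_{>j})^{-1}\le K_{>j}$. The matrix

$$A-A_{>j}=(I+K_{>j})^{-1}-(I+K)^{-1}=(I+K_{>j})^{-1}(K-K_{>j})(I+K)^{-1}$$

lies between $0$ and $I$ and has rank at most $k_j$. Its trace is therefore at most $k_j$, and

$$\sum_i(a_{ii}-\delta_j)_+\le k_j,\qquad j\le J.$$

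Let $\lambda_i$ be the smallest of $\delta_1,\dots,\delta_J$ for which $a_{ii}\le2\lambda_i$. If $\lambda_i=\delta_j$ with $j<J$, then $a_{ii}>2\delta_{j+1}$. There are at most $k_{j+1}/\delta_{j+1}$ such indices. Thus $\|\lambda\|^2\le n\delta_J^2+4M$.

(iii) A vector $v=\Phi_l\theta$ equals $\Psi_lu$ with $u=k_l^{1/2}G_l^{1/2}\theta$, and

$$\|u\|^2=k_l\sum_i\pi_{li}v_i^2\le k_l\|v\|_\infty^2.$$

Let $\Psi=[\delta_1^{1/2}\Psi_1,\dots,\delta_J^{1/2}\Psi_J]$. Applying (6.2) to both members of $\mathcal F$ gives a vector $u$ with $\|u\|^2\le36M$ and $\|g-\Psi u\|_\infty\le2\delta_J$. Since $A=\Psi(I+\Psi'\Psi)^{-1}\Psi'$, the Cauchy–Schwarz inequality yields

$$z'\Psi u\le(z'Az)^{1/2}(\|\Psi u\|^2+\|u\|^2)^{1/2}.$$

Finally, $\|\Psi u\|\le\|g\|+2\delta_J\sqrt n$ and $z'(g-\Psi u)\le2\sum_i\lambda_i|z_i|$. Q.E.D.

### 6.2 Proof of Theorem 1

Condition on the split and on $\hat m$. By Assumption 1, ties can be broken by independent randomization so that the sign vector $\xi=\xi(m)$ has mean zero. Put $D=\hat\xi-\xi$ and $\mu=E\hat\xi=ED$.

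The variable $D_i$ takes values in $\{0,1\}$ if $\hat m(X_i)\ge m(X_i)$ and in $\{-1,0\}$ otherwise. Thus $\hat\xi$ and $D$ each have independent components with variances at most $1/4$. Expansion around $\mu$ gives

$$T:=U(\hat\xi)-U(D)=U(\hat\xi-\mu)-U(D-\mu)+2\mu'A^\circ\xi .$$

Each of the first two terms has second moment at most $V^2$. The third has second moment at most $\|A^\circ\mu\|^2$. Also, $E\|A^\circ(D-\mu)\|^2\le2V^2$.

By Markov's inequality, with probability at least $1-\alpha$ both

$$|T|\le\sqrt{2/\alpha}\,(2V+\|A^\circ\mu\|)\quad\text{and}\quad\|A^\circ\mu\|\le\|A^\circ D\|+2V/\sqrt\alpha$$

hold. Together they imply $|T|\le(6/\alpha)(V+\|A^\circ D\|)$, so $m$ satisfies (2.2). Q.E.D.

### 6.3 Proof of Theorem 2

Under Assumption 3, $\xi(m)$ is almost surely unique. The next lemma controls the observations lying between $m$ and $f$, uniformly in $f$.

**Lemma 3:** *Let $x>0$. With probability at least $1-2e^{-x}$, for every $f\in\mathcal F$ and every sign vector $\xi(f)$, the vectors $g=f-m$ and $z=\xi(f)-\xi(m)$ satisfy*

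$$z'g\ge c\|g\|^2-C(B+x), \tag{6.3}$$

$$\sum_i\lambda_i|z_i|\le C(\sqrt B\,\|g\|+B+x). \tag{6.4}$$

*The constants depend only on $C_F$.*

**Proof:** For $j\le J$ and $w\in\mathcal N_j-m$, define

$$N_j(w)=\#\{i:\ b_i=1,\ |w_i|\ge4\delta_j,\ 0<\operatorname{sgn}(w_i)\varepsilon_i<\delta_j\},$$

$$N_j'(w)=\#\{i:\ \lambda_i=\delta_j,\ |\varepsilon_i|\le|w_i|+3\delta_j\}.$$

Put $y_j=H_j+j+x$. By (6.1) and Assumption 3, with probability at least $1-2e^{-x}$, for all $j$ and $w$,

$$N_j(w)\ge\frac{\delta_j}{4C_F}\#\{i:|w_i|\ge4\delta_j\}-y_j,\qquad N_j'(w)\le2C_F\sum_{i:\lambda_i=\delta_j}(|w_i|+3\delta_j)+y_j .$$

Lemma 1 gives $\sum_j\delta_jy_j\le C(B+x)$.

Given $f$, choose $w^j\in\mathcal N_j-m$ within $3\delta_j$ of $g$. We have $z_ig_i\ge0$ for every $i$. Each index counted in $N_j(w^j)$ has $|g_i|\ge\delta_j$ and $z_i=\operatorname{sgn}(g_i)$. Because $\sum_j\delta_j1\{\delta_j\le|g_i|\}\le2|g_i|$,

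$$2z'g\ge\sum_j\delta_jN_j(w^j)\ge\frac1{4C_F}\sum_j\delta_j^2\,\#\{i:|g_i|\ge7\delta_j\}-C(B+x).$$

If $7\delta_J\le|g_i|\le2$, then some $j\le J$ satisfies $|g_i|/14<\delta_j\le|g_i|/7$. The last sum is therefore at least $(\|g\|^2-49n\delta_J^2)/196$. This proves (6.3).

If $z_i\ne0$, then $|\varepsilon_i|\le|g_i|$. Hence

$$\sum_i\lambda_i|z_i|\le\sum_j\delta_jN_j'(w^j)\le2C_F\sum_i\lambda_i(|g_i|+6\lambda_i)+C(B+x).$$

Now (6.4) follows from Lemma 2(ii) and the Cauchy–Schwarz inequality. Q.E.D.

**Proof of Theorem 2:** Define

$$\Lambda=B+\sum_ib_i[\hat m(X_i)-m(X_i)]^2,\qquad D^0=D(m).$$

Conditionally on the split and the pilot, the common mean $\mu$ of $\hat\xi$ and $D^0$ satisfies

$$|\mu_i|=E|D^0_i|\le C_Fb_i|\hat m(X_i)-m(X_i)|.$$

By Lemma 2,

$$E|U(\hat\xi)|\le\|\mu\|^2+\|\mu\|+V,\qquad E\sum_i\lambda_i|D^0_i|\le\|\lambda\|\|\mu\|,\qquad E\,D^{0\prime}AD^0\le\|\mu\|^2+2\|\lambda\|\|\mu\|.$$

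Each bound is at most $C\Lambda$. By Markov's inequality, with probability at least $1-\eta/2$,

$$|U(\hat\xi)|+\sum_i\lambda_i|D^0_i|+D^{0\prime}AD^0\le C\Lambda. \tag{6.5}$$

Work on the intersection of this event with that of Lemma 3 for $x=\log(4/\eta)$.

Let $f\in\mathcal C$, with a sign vector that satisfies (2.2). Write $D=D(f)=D^0-z$ and $W=\sum_ia_{ii}D_i^2$. Since $D_i^2=|D_i|$, (6.4) and (6.5) give

$$W\le2\sum_i\lambda_i(|D^0_i|+|z_i|)\le C(\Lambda+\sqrt\Lambda\,\|g\|).$$

Moreover, $D'AD=U(D)+W$ and $\|A^\circ D\|\le(D'AD)^{1/2}+W^{1/2}$. Thus (2.2) implies $D'AD\le C(\Lambda+W)$, and

$$z'Az\le2D'AD+2D^{0\prime}AD^0\le C(\Lambda+\sqrt\Lambda\,\|g\|).$$

Insert this bound and (6.4) into Lemma 2(iii), and compare the result with (6.3). For $y=\|g\|/\sqrt\Lambda$ we obtain $cy^2\le C(1+y)^{3/2}$. Hence $y\le C$, which says that $\|f-m\|_n^2\le C\Lambda/n$. Q.E.D.

### 6.4 The Pilot Estimator and the Proof of Theorem 3

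The pilot is a standard combination of least absolute deviations (LAD) over nets with hold-out selection.

**Lemma 4:** *Let Assumptions 1 and 3 hold and $\|m\|_\infty\le1$. Select each index in a set $I$ independently with a common probability of at least $1/4$. Let $\tilde f$ minimize the sum of the selected absolute residuals over a finite set $\mathcal N\subset[-1,1]^n$. With probability at least $1-2e^{-x}$,*

$$\sum_{i\in I}(\tilde f_i-m_i)^2\le C\Big[\min_{f\in\mathcal N}\sum_{i\in I}(f_i-m_i)^2+\log|\mathcal N|+x\Big].$$

**Proof:** For $|u|\le2$,

$$E(|\varepsilon_i-u|-|\varepsilon_i|)=\int_0^u[2P(\varepsilon_i\le v)-1]\,dv$$

lies between $u^2/C_F$ and $C_Fu^2$. For $g=f-m$, let $Z(f)$ be the sum of $|\varepsilon_i-g_i|-|\varepsilon_i|$ over the selected indices, and put $\sigma^2(f)=\sum_Ig_i^2$. Then $c\sigma^2(f)\le EZ(f)\le C\sigma^2(f)$.

The $i$th summand is bounded by $|g_i|$. By Hoeffding's inequality, with probability at least $1-2e^{-x}$,

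$$|Z(f)-EZ(f)|\le\sigma(f)\sqrt{2(\log|\mathcal N|+x)}\quad\text{for all }f\in\mathcal N.$$

The result follows because $\tilde f$ minimizes $Z$. Q.E.D.

**The pilot.** Form the following nets, and truncate their members to $[-1,1]$.

- For each $t\in[s,2s]$ of the form $s+l/\log n$, $l=0,1,\dots$, consider the class $\bigcup_{t\le t'\le2s}S(t')$. It satisfies Assumption 2 with $k_j\le C2^{jd/t}$, where $C$ depends only on $s$ and $d$. Lemma 1 gives a net with accuracy $Cn^{-t/(2t+d)}$ and log-cardinality at most $Cn^{d/(2t+d)}$.
- Take a Euclidean 1-net of the affine vectors of norm at most $\sqrt n$. It has log-cardinality at most $C\log n$ and contains a point within $\sqrt n\rho(m)+1$ of $m$.

Divide the indices with $b_i=0$ into two groups by further fair coin tosses. On the first group, compute the LAD estimator over each net. On the second, choose among these estimators by LAD. Call the result $\hat m$.

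**Proof of Theorem 3:** Rounding $t$ down to the grid changes $n^{-t/(2t+d)}$ by a bounded factor. Apply Lemma 4 with $I=\{1,\dots,n\}$ and selection probability $1/4$ to the net for this $t$ and to the affine net. With probability at least $1-\eta/3$, one of the candidates has squared Euclidean error at most

$$C\big[n\min\{\rho(m)^2,n^{-2t/(2t+d)}\}+\log n\big].$$

Now condition on the first group and its responses. Apply Lemma 4 to the candidates, with $I$ the complement of the first group and selection probability $1/3$. This $I$ contains every index with $b_i=1$. Except on a further event of probability $\eta/3$, a bound of the same form therefore holds for $\sum_ib_i[\hat m(X_i)-m(X_i)]^2$.

It remains to bound $B$. By (3.1),

$$\sqrt{k_J}\le Cr_n^{-d/(2s)},\qquad M\le C(r_n^{1-d/s}+\log n).$$

The two terms in (1.3) give, respectively, $r_n^{-d/(2s)}\le nr_n^2$ and $r_n^{1-d/s}\le nr_n^2$. Also $\log n\le Cnr_n^2$. Hence $B\le Cnr_n^2$, and Theorem 2 with $\eta/3$ completes the proof. Q.E.D.

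### 6.5 Proof of Theorem 4

The first case in the following proof is related to the resampling arguments of Barber (2020) and Medarametla and Candès (2021). The second is the mixture argument of Ingster (1993).

**Proposition 1:** *Let $\psi_1,\dots,\psi_k\in[0,1]^n$ have disjoint supports, each of size at most $C_Xn/k$. For $\omega\in\{-1,0,1\}^k$, put $f_\omega=m_0+\tau\sum_l\omega_l\psi_l$. Let $\mathcal C'$ cover each $f_\omega$ with probability at least $1-\alpha$ under the error laws described in Theorem 4. There is $c_0=c_0(\eta,C_X)>0$ with the following property. If $k\ge1/c_0$ and*

$$0<\tau\le c_0\max\{k/n,\ k^{1/4}/\sqrt n\},$$

*then under $m_0$ and $N(0,1)$ errors, with probability at least $1-\alpha-\eta$, $\mathcal C'$ contains an $f_\omega$ with at least $k/2$ non-zero coordinates $\omega_l$.*

**Proof:** *Case 1: $\tau\le c_0k/n$.* Any density with mass $1/2$ on each half-line is an $L_1$ limit of positive, bounded, Lipschitz densities with the same property. To see this, approximate each half by a smooth function of mass $1/2$ supported in its open half-line, and mix in a small normal component. Since $n$ is fixed, the coverage of $\mathcal C'$ extends to all median-zero errors that have densities.

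Generate $\varepsilon_i$ by choosing with a fair coin between independent negative and positive half-normal variables $\varepsilon_i^-$ and $\varepsilon_i^+$. Let $Z_i=1\{\varepsilon_i^+\le\tau\}$, so that $P(Z_i=1)\le\tau$. Set $\omega_l=1$ if $Z_i=0$ throughout the support of $\psi_l$, and $\omega_l=0$ otherwise.

Given $Z=(Z_1,\dots,Z_n)$, the vector $\omega$ is fixed and the $Y_i$ are independent with densities. Moreover, $Y_i\le f_\omega(X_i)$ exactly when the coin chooses $\varepsilon_i^-$. Thus $f_\omega$ is a median function of the conditional law, and

$$P(f_\omega\in\mathcal C'\mid Z)\ge1-\alpha.$$

The $\omega_l$ are independent, with $P(\omega_l=1)\ge1-C_Xc_0\ge3/4$. At least half of them equal 1, except with probability $e^{-k/8}\le\eta$.

*Case 2: $\tau\le c_0k^{1/4}/\sqrt n$.* Draw $\omega$ uniformly from $\{-1,1\}^k$, and generate the data from $f_\omega$ with $N(0,1)$ errors. Under this mixture, the required event has probability at least $1-\alpha$. The chi-square divergence of the mixture from the law under $m_0$ is

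$$\prod_l\cosh(\tau^2\|\psi_l\|^2)-1\le\exp(C_X^2c_0^4/2)-1 .$$

For small $c_0$, the total variation distance is therefore at most $\eta$. Q.E.D.

**Proof of Theorem 4:** Let $\psi$ be smooth, with $0\le\psi\le1$, supported in $[1/4,3/4]^d$ and equal to 1 on $[3/8,5/8]^d$. Let $h$ be the largest dyadic number with $h^s\le r_n$. Place a rescaled copy $\psi_Q$ in each of the $k=h^{-d}$ dyadic cubes $Q$ of side $h$. Assumption 4 applies at the scales $h$ through $h/8$ because $nh^d\ge cn^{s/(s+d)}$.

Since $k\ge r_n^{-d/s}$, (1.3) gives $\max\{k/n,k^{1/4}/\sqrt n\}\ge r_n$. For $\tau=ch^s$ with $c$ small, every $f_\omega$ belongs to $S(s)$ and Proposition 1 applies.

It remains to bound $\rho(f_\omega-m_0)$ from below. Let $\ell$ be affine, and consider the $2^d$ corner subcubes of $Q$ of side $h/4$, on which $\psi_Q=0$. Either $|\ell|\ge1/2$ throughout one of them, or each contains a point at which $|\ell|<1/2$. In the second case, convexity gives $|\ell|<1/2$ on the central cube where $\psi_Q=1$.

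In both cases $|\psi_Q-\ell|\ge1/2$ on a dyadic cube of side $h/8$. Hence $\sum_{X_i\in Q}(\psi_Q-\ell)^2(X_i)\ge cnh^d$. Summing over at least $k/2$ cubes gives $\rho(f_\omega-m_0)\ge c\tau\ge cr_n$. Clearly $\|f_\omega-m_0\|_2\ge cr_n$ as well. Q.E.D.

### 6.6 Proof of Theorem 5

**Lemma 5:** *There are nested dyadic partitions $\mathcal Q_j$, with $\kappa_j\asymp2^{jd/s}$ cubes, such that whenever $\|g\|_{H,s}\le2$,*

$$\operatorname{vol}\{|g|\ge4\delta_j\}\le C\kappa_j^{-1}\#\{Q\in\mathcal Q_j:\ g>\delta_j\text{ on }Q\ \text{ or }\ g<-\delta_j\text{ on }Q\}.$$

**Proof:** Take the largest dyadic side $h\asymp\delta_j^{1/s}$ at which the Taylor bound puts $g$ within $\delta_j/2$ of a polynomial $p$ of degree $q$ on each cube. By equivalence of norms on polynomials, there is a power of two $R=R(s,d)$ such that $p$ oscillates by at most $\frac12\max|p|$ on each subcube of side $h/R$. Let $\mathcal Q_j$ consist of these subcubes.

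If $|g|\ge4\delta_j$ somewhere in a large cube, then $\max|p|\ge3.5\delta_j$ there. On a subcube containing the maximizer, $g$ has constant sign and $|g|\ge1.25\delta_j$. The claim follows with $C=R^d$. Q.E.D.

**Proof of (i).** Condition on $\hat m$. Choose $J$ with $\delta_J\asymp n^{-2s/(4s+d)}$. Since $s>d/4$, $n/\kappa_J$ grows as a power of $n$. Define

$$e=Y-\hat m(X),\qquad w_j=\max\{\delta_j,(\kappa_j/n)^{1/2}\},\qquad I^+(u)=(0,u],\qquad I^-(u)=(-u,0].$$

*The set.* Pair the score $\chi_0=1\{e\le0\}-1/2$ with the partition $\mathcal Q_J$. For each $j\le J$, pair the two scores

$$\chi_j^\pm=1\{e\in I^\pm(\delta_j)\}-(\delta_j/w_j)\,1\{e\in I^\pm(w_j)\}$$

with $\mathcal Q_j$. All these scores are bounded by 1. For a score $\chi$ paired with $\mathcal Q_j$, and a law $P'$ with uniform $X$, put

$$\theta_\chi(P')=\frac1{\kappa_j}\sum_{Q\in\mathcal Q_j}[E'(\chi\mid X\in Q)]^2,\qquad\hat\theta_\chi=\frac{\kappa_j}{n(n-1)}\sum_{Q\in\mathcal Q_j}\ \sum_{i\ne l:\,X_i,X_l\in Q}\chi(e_i)\chi(e_l).$$

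Under $P'$, the U-statistic $\hat\theta_\chi$ is unbiased. Its kernel has second moment at most $\kappa_j$, and the conditional mean of the kernel given one argument has second moment at most $\theta_\chi(P')$. Its variance is therefore at most $4\theta_\chi(P')/n+4\kappa_j/n^2$.

Let $\alpha_j=\alpha/[16(J-j+1)^2]$. Accept $P'$ if, for every score,

$$[\hat\theta_\chi-\theta_\chi(P')]^2\le\frac4{\alpha_j}\Big[\frac{\theta_\chi(P')}n+\frac{\kappa_j}{n^2}\Big], \tag{6.6}$$

and if, for all $j\le J$, all $Q\in\mathcal Q_j$ and both signs,

$$\#\{i:X_i\in Q,\ e_i\in I^\pm(w_j)\}\le2nP'[X\in Q,\ e\in I^\pm(w_j)]+\log\Big(\frac4\alpha\sum_{l\le J}\kappa_l\Big). \tag{6.7}$$

Let $\mathcal C^*$ consist of those $f\in S(s)$ that are conditional medians under some accepted law. By Chebyshev's inequality and (6.1), the true law is accepted with probability at least $1-\alpha$. So $\mathcal C^*$ is unconditionally valid.

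*Properties of accepted laws.* Let the true law $P$ satisfy the density conditions. Then $\theta_{\chi_0}(P)\le C\|\hat m-m\|_2^2$. The score $\chi_j^\pm$ vanishes if $w_j=\delta_j$. Otherwise, the Lipschitz condition gives

$$\theta_{\chi_j^\pm}(P)\le C\delta_j^2w_j^2=C\delta_j^2\kappa_j/n\le C\sqrt{\kappa_j}/n,$$

where the last step uses $s>d/4$.

With probability at least $1-\eta/2$, $P$ satisfies (6.6) with $\eta$ in place of $\alpha$. On this event every accepted $P'$ satisfies

$$\theta_\chi(P')\le C\big[\theta_\chi(P)+(J-j+1)^2\sqrt{\kappa_j}/n\big].$$

Because $\kappa_j$ grows geometrically and $\sqrt{\kappa_J}/n\asymp\delta_J^2$, it follows that

$$\sum_\chi\theta_\chi(P')\le C(\|\hat m-m\|_2^2+\delta_J^2). \tag{6.8}$$

Each count in (6.7) has mean at least $nw_j/(C_F\kappa_j)\ge(n/\kappa_J)^{1/2}/C_F$, which is a power of $n$. By (6.1), with probability approaching 1 all the counts exceed a quarter of their means. Then every accepted $P'$ satisfies

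$$P'[e\in I^\pm(w_j)\mid X\in Q]\ge c_1w_j,\qquad c_1=1/(16C_F). \tag{6.9}$$

*The radius.* Let $f\in S(s)$ be a conditional median under an accepted $P'$, and put $g=f-\hat m$. If $\pm g>\delta_j$ on a cube $Q\in\mathcal Q_j$, then the median property and (6.9) give

$$|E'(\chi_0\mid X\in Q)|\ge P'[e\in I^\pm(\delta_j)\mid X\in Q]\ge c_1\delta_j-|E'(\chi_j^\pm\mid X\in Q)|.$$

So one of the two conditional means is at least $c_1\delta_j/2$ in absolute value.

Let $\Delta(x)$ be the maximum of $|E'(\chi_0\mid X\in Q)|$ over the cubes of $\mathcal Q_1,\dots,\mathcal Q_J$ that contain $x$. Doob's inequality gives $\|\Delta\|_2^2\le4\theta_{\chi_0}(P')$. By Lemma 5 and Markov's inequality,

$$\delta_j^2\operatorname{vol}\{|g|\ge4\delta_j\}\le C\big[\delta_j^2\operatorname{vol}\{\Delta\ge c_1\delta_j/2\}+\theta_{\chi_j^+}(P')+\theta_{\chi_j^-}(P')\big].$$

Since $|g|\le2$, summing over $j$ yields

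$$\|g\|_2^2\le C\delta_J^2+C\sum_{j\le J}\delta_j^2\operatorname{vol}\{|g|\ge4\delta_j\}\le C\Big[\delta_J^2+\sum_\chi\theta_\chi(P')\Big].$$

The result follows from (6.8) and the triangle inequality.

**Proof of (ii).** Use the bumps of Section 6.5 with $h\asymp n^{-2/(4s+d)}$ and $\tau=ch^s$, and the mixture in Case 2 of Proposition 1. The functions $f_\omega$ do not depend on the design, so unconditional coverage applies to them. The bound on total variation holds conditionally on any design that satisfies Assumption 4, and such designs have probability approaching 1.

**Proof of (iii).** We match moments, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). Let $L=\lceil\sqrt{\log n}\rceil$ and $x_l=1/2+l/L$ for $l=0,\dots,L$. Lagrange interpolation gives $p(0)=\sum_l\gamma_lp(x_l)$ for polynomials of degree at most $L$, where

$$\sum_l|\gamma_l|\le\sum_l\frac{(3L/2)^L}{l!\,(L-l)!}\le(3e)^L .$$

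Let $\nu_1$ put masses proportional to $\max(\gamma_l,0)$ at the $x_l$. Let $\nu_0$ put masses proportional to $\max(-\gamma_l,0)$ at the $x_l$ and to 1 at zero. The two normalizing constants are equal. Thus these probability measures share their first $L$ moments, and $\nu_0\{0\}\ge(3e)^{-L}$.

Let $h$ be the largest dyadic number with $nh^{d+s}\le e^{-L}$, and let $\tau=ch^s$ with $c$ small. Assign independent weights $\zeta_Q$, all drawn from $\nu_0$ or all drawn from $\nu_1$, to the cubes of side $h$. Given $X\in Q$, let the density of $Y$ be the uniform density on $[-3,3]$, multiplied by $\zeta_Q$ on $(0,\tau]$ and by $2-\zeta_Q$ on $(\tau,2\tau]$.

Under $\nu_1$, every such law has median zero and densities between $1/12$ and $1/4$. Under $\nu_0$, the function

$$f_\zeta=\tau\sum_{Q:\,\zeta_Q=0}\psi_Q\in S(s)$$

is a conditional median. Since $h^{-d}(3e)^{-L}\to\infty$, with probability approaching 1,

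$$\|f_\zeta\|_2\ge c\tau(3e)^{-L/2}\ge n^{-s/(s+d)}\exp(-C\sqrt{\log n}).$$

Under the $\nu_0$ mixture, an unconditionally valid set therefore contains a function of at least this norm with probability at least $1-\alpha-o(1)$.

The likelihood is a product over the cubes. The factor for $Q$ is a polynomial in $\zeta_Q$ whose degree is the number of observations in $Q\times(0,2\tau]$. The two mixtures therefore coincide on the event that all these numbers are at most $L$. Each of these regions has probability $h^d\tau/3$, whatever the weights. The complementary event thus has probability at most

$$h^{-d}(nh^d\tau)^{L+1}\le h^{-d}e^{-L^2}\le h^{-d}/n\to0.$$

So the conclusion holds under the $\nu_1$ mixture, and hence under at least one of its components. Q.E.D.
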